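# A weak maximum principle without regularity conditions for linear time-invariant systems with mixed constraints, at all but finitely many horizons

Claude

*Autonomous unpublished manuscript*

Linear time-invariant control systems with $n$ states, essentially bounded controls and $m$ affine mixed constraints with constant coefficients are studied, with no assumption on the matrices. It is proved that, apart from at most $m$ exceptional horizons, every consistent system of this kind is strictly complementary: each constraint is either active at all times along all solutions, or inactive at all times along one smooth solution. Two consequences are obtained for the non-exceptional horizons. The first is a weak maximum principle for smooth costs and closed convex endpoint sets. Its multipliers are distributions of order at most $n$ for the permanently active constraints and non-negative measures for the others. For Bolza problems it is normal when a polyhedral endpoint set meets the relative interior of the attainable set. The second is a Hölder error bound for the states of bounded approximate solutions. The maximum principle is extended to closed convex constraint sets. Examples show that the restrictions on horizon, time dependence and endpoints cannot be dropped.

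Keywords: mixed constraints, weak maximum principle, linear constraint qualification, strict complementarity, error bound.

## 1. Introduction

In finite-dimensional optimization, affine constraints need no qualification. Optimal control is different. Andreani *et al.* (2020, Example 4.1) exhibited a problem with linear dynamics and two linear mixed constraints, all with constant coefficients, whose only feasible process violates the weak maximum principle. They asked what must be added to linearity, and gave a sufficient condition, for equality constraints, on the ranges and singular values of the matrices.

Most of the literature proceeds in the same way, by restricting how the constraints depend on the control. Full rank is assumed in de Pinho & Ilchmann (2002), a Mangasarian–Fromovitz condition in de Pinho & Rosenblueth (2008), the bounded slope condition in Clarke & de Pinho (2010), and calmness with the weak basic constraint qualification in Li & Ye (2016).

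Non-regular inequalities are treated in Becerril & de Pinho (2021) and Dmitruk & Osmolovskii (2022). There the multipliers of the inequalities count towards non-triviality, so the conditions may hold for reasons unrelated to optimality. Becerril & Cortez (2026) give additional hypotheses that prevent this for a single constraint. The asymptotic principle of Moreira & de Oliveira (2024) needs no regularity, but a new qualification is used to pass to exact multipliers (Moreira & de Oliveira, 2026).

For linear dynamics and convex constraints, the standard hypothesis is of Slater type. See Rockafellar (1972), Becerril & Hermosilla (2022) and, for continuous linear programs with constant coefficients, Shindin & Weiss (2014). Equality constraints alone can be handled by index reduction, as in Kunkel & Mehrmann (2008).

For a finite system of linear inequalities, Slater's condition costs nothing: it holds as soon as the inequalities that are always active are written as equalities. This is part of the strict complementarity theorem of Goldman & Tucker (1956). In continuous time there is an obstacle. The dynamics may force a constraint to be active on a part of the time interval only, and then multipliers need not exist (Example 4.6).

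In this work it is shown that time invariance removes this obstacle. Consider
$$\dot x=Ax+Bu+a,\qquad Cx+Du+d\geqslant0\qquad\text{a.e. in }[0,T],$$
with $n$ states, $m$ constraints, arbitrary constant coefficients and $u\in L^\infty$. There are at most $m$ *critical* horizons, determined by the coefficients alone. For every other $T$ at which the system has a solution, the following statements hold.

1. There is a smooth solution along which every constraint is strictly satisfied on all of $[0,T]$, except for the constraints that vanish identically along every solution. A single positive multiplier certifies that the latter vanish (Theorem 4.1).
2. Farkas' lemma holds with distribution multipliers, whose signs are free only for the identically vanishing constraints (Theorem 4.2).
3. The corresponding weak maximum principle holds for smooth costs and closed convex endpoint sets. Its non-triviality condition involves only the cost and endpoint multipliers. For Bolza problems it is normal under a relative interior condition on a polyhedral endpoint set (Theorem 4.3).
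4. The states of bounded approximate solutions satisfy an error bound in the spirit of Hoffman (1952), with exponent $1/(2n+4)$ (Theorem 4.7).

Pure state constraints of any order, redundant constraints and differential-algebraic equations of any index are allowed together. Further states may obey non-linear equations, provided they do not enter the system above. Our results do not contain those of Andreani *et al.* (2020), which allow time-varying matrices and general non-smooth dynamics and give integrable multipliers.

The new ingredient is Lemma 3.1. It shows that complementarity between a solution and a multiplier at nearby times spreads to all pairs of times, because their correlation is a kernel of finite rank. The other tools are borrowed. Treating hidden equalities separately is the idea of facial reduction (Borwein & Wolkowicz, 1981), also used in Andreani *et al.* (2012). The recursion in Lemma 3.2 comes from geometric control theory (Trentelman *et al.*, 2001). The link between the sign of a polynomial at infinity and the initial sign of a trajectory is used in Heemels *et al.* (1999). The passage from a Slater point to multipliers is classical.

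Section 2 fixes the setting and Section 3 contains the technical lemmas. Linear constraints are treated in Section 4 and convex ones in Section 5. Section 6 lists what remains open.

## 2. Preliminaries

This section collects the notation, the problem, the hypotheses and two known multiplier rules.

### 2.1. *Notation*

Inequalities between vectors are componentwise. For an index set $I$, $g_I$ is the corresponding subvector of $g$. The relative interior of a convex set $S$ is $\operatorname{ri}S$, and $N_S$ is its normal cone. The letter $c$ denotes positive constants that may change from line to line.

The Dirac measure at $t$ is $\delta_t$. Distributions supported in $[0,T]$ act on $C^\infty([0,T])$ through $\langle\cdot,\cdot\rangle$, and integrable functions on $[0,T]$ are extended by zero. We fix a smooth even function $\rho\geqslant0$, supported in $[-1,1]$ and with integral one, and put $\rho_\varepsilon(t)=\varepsilon^{-1}\rho(t/\varepsilon)$.

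### 2.2. *Basic definitions*

Write $w=(x,u)\in\mathbb R^n\times\mathbb R^k$ and $g(w)=Cx+Du+d\in\mathbb R^m$. A *process* on an interval is a locally bounded measurable function $w$, with $x$ locally Lipschitz, such that
$$\dot x=Ax+Bu+a\quad\text{a.e.}\tag{2.1}$$
It is *admissible* if $g(w)\geqslant0$ a.e. An equality constraint is written as two opposite inequalities. No endpoint condition is involved in these notions.

Translations and mollifications of processes are processes, and both operations preserve admissibility. A process on a compact interval extends to a process on $\mathbb R$.

We use the closure in measure of Dubovitskii and Milyutin (see Dmitruk & Osmolovskii, 2022) to choose representatives. On a compact interval, the image of Lebesgue measure under $t\mapsto(t,u(t))$ has compact support, which projects onto the interval. After a change on a null set, $u$ is a Borel selection of that support. With this convention, *a closed constraint on $w(t)$ that holds almost everywhere holds for every $t$.*

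An *annihilator* of $g$ is a bounded measurable function $\lambda:\mathbb R\to\mathbb R^m$ with compact support such that
$$\int\lambda\cdot g(w)\,dt=0\quad\text{for every process }w\text{ on }\mathbb R.$$
Annihilators form a vector space that is invariant under translation and mollification. A non-negative annihilator is called a *certificate*.

Given a bounded $\lambda$ supported in $[\alpha,\beta]$, let $P=(p,\pi)$ be the solution of
$$-\dot p=A^\top p+C^\top\lambda,\qquad-\dot\pi=a\cdot p+d\cdot\lambda\tag{2.2}$$
that vanishes for $t\leqslant\alpha$. Along every process,
$$\frac{d}{dt}(p\cdot x+\pi)=-\lambda\cdot g(w)+(B^\top p+D^\top\lambda)\cdot u.$$
Since $x(\beta)$ and $u$ are arbitrary, $\lambda$ is an annihilator if and only if
$$P(\beta)=0\quad\text{and}\quad B^\top p+D^\top\lambda=0\ \text{ a.e.}\tag{2.3}$$

DEFINITION 2.1 The *critical length* $T_i\in[0,\infty]$ is the infimum of the lengths of the intervals that support a certificate with $\lambda_i\neq0$ in $L^\infty$. A horizon $T>0$ is *critical* if $T\in\{T_1,\dots,T_m\}$. We put
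$$I(T)=\{i:T_i<T\}.$$

There are thus at most $m$ critical horizons. Equality constraints have $T_i=0$ and contribute none.

### 2.3. *Problem statement*

With $e=(x(0),x(T),z(0),z(T))$ and $z(t)\in\mathbb R^{n_z}$, the problem is
$$\begin{array}{ll}\text{minimize}&l(e)\\ \text{subject to}&\dot x=Ax+Bu+a\ \text{ a.e. in }[0,T],\\&\dot z=f(t,x,z,u)\ \text{ a.e. in }[0,T],\\&g(x,u)\geqslant0\ \text{ a.e. in }[0,T],\\&e\in S.\end{array}\tag{P}$$
The absolutely continuous state $z$ accounts, in particular, for integral costs and integral constraints. A feasible triple $(\bar x,\bar z,\bar u)$ is a *weak local minimizer* if it is optimal among the feasible triples that are close to it in $L^\infty$. The *attainable set* is the convex set
$$\Omega_T=\{(x(0),x(T)):(x,u)\text{ is an admissible process on }[0,T]\}.$$

### 2.4. *Basic hypotheses*

(H1) $l$ is continuously differentiable near $\bar e$.

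(H2) $f$ is measurable in $t$. There are $\varepsilon>0$ and $k_f\in L^1$ such that, for almost every $t$, $f(t,\cdot)$ is continuously differentiable on the ball of radius $\varepsilon$ about $(\bar x(t),\bar z(t),\bar u(t))$, with $|f|+|\nabla_{x,z,u}f|\leqslant k_f(t)$ there.

(H3) $S$ is closed and convex.

### 2.5. *Auxiliary results from the literature*

THEOREM 2.1 (Luenberger, 1969, Section 8.3). Let $\ell$ and $G$ be affine maps from a convex set $\mathcal W$ into $\mathbb R$ and into a normed space $Y$, respectively. Let $Y_+\subset Y$ be a convex cone whose interior meets $G(\mathcal W)$. If $\ell(w)\geqslant\alpha$ whenever $G(w)\in Y_+$, then there is $\mu\in Y^*$, non-negative on $Y_+$, with $\ell(w)-\langle\mu,G(w)\rangle\geqslant\alpha$ on $\mathcal W$.

THEOREM 2.2 (Robinson, 1976; Zowe & Kurcyusz, 1979). Let $\mathcal C$ be a closed convex subset of a Banach space and let $S\subset\mathbb R^N$ be closed and convex. Let $\bar v$ be a local minimizer of $l\circ\Phi$ on $\mathcal C\cap\Phi^{-1}(S)$, where $\Phi$ and $l$ are continuously differentiable. Then there are $\eta\in\{0,1\}$ and $\xi\in\eta\nabla l(\Phi(\bar v))+N_S(\Phi(\bar v))$, not both zero, such that
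$$\xi\cdot\Phi'(\bar v)(v-\bar v)\geqslant0\quad\forall v\in\mathcal C.\tag{2.4}$$

The cited works give $\eta=1$ when $0$ is interior to $\Phi(\bar v)+\Phi'(\bar v)(\mathcal C-\bar v)-S$. Otherwise, separation in $\mathbb R^N$ gives the statement with $\eta=0$.

## 3. Auxiliary technical results

Four lemmas are proved here. The first is the basis of the paper. It holds for an arbitrary affine map $g$.

LEMMA 3.1 Let $J$ be an open interval, $\lambda$ a continuous annihilator supported in $J$, and $y:J\to\mathbb R^m$ a continuous function. Assume that

(a) $\int\omega\cdot y\,dt=0$ for every annihilator $\omega$ supported in $J$;

(b) $\lambda(t)\cdot y(s)\geqslant0$ for all $t,s\in J$.

Then $\lambda(t)\cdot y(s)=0$ for all $t,s\in J$.

*Proof.* Choose $\alpha<\beta$ and $\delta>0$ with $\operatorname{supp}\lambda\subset[\alpha,\beta]$ and $[\alpha-\delta,\beta+\delta]\subset J$. Let $P$ be given by (2.2). For $s\in J$ and $\alpha\leqslant t\leqslant s$, define the continuous function
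$$Q(t,s)=\int_0^{t-\alpha}\lambda(t-r)\cdot y(s-r)\,dr.$$
It has three properties.

(Q1) $0\leqslant Q(t,s)\leqslant Q(t+\varepsilon,s+\varepsilon)$ if $\varepsilon\geqslant0$ and $s+\varepsilon\in J$. This follows from (b).

(Q2) $Q(t,s)=0$ if $s-t\leqslant\delta$. Indeed, by (b), $Q(t,s)\leqslant\int_\alpha^\beta\lambda(r)\cdot y(r+s-t)\,dr$. This integral vanishes by (a), applied to a translate of $\lambda$.

(Q3) If finitely many points $t_j\in[\alpha,s]$ satisfy $\sum c_jP(t_j)=0$, then $\sum c_jQ(t_j,s)=0$. To see this, put
$$\omega(r)=\sum c_j\lambda(t_j+r-s)\ \text{ for }r\leqslant s,\qquad\omega(r)=0\ \text{ for }r>s.$$
This function is supported in $[\alpha,s]$. For $r\leqslant s$, the associated solution of (2.2) is $\sum c_jP(t_j+r-s)$, which vanishes at $r=s$. By (2.3), $\omega$ is an annihilator, and (a) gives the claim.

Fix $b\in J$ with $b>\beta$. Let $\theta$ be the least number in $[\alpha,b]$ such that
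$$Q(t,s)=0\quad\text{whenever }\theta\leqslant t\leqslant s\leqslant b.\tag{3.1}$$
By (Q2) and continuity, $\theta$ exists and $\theta<b$. Suppose that $\theta>\alpha$. The subspaces
$$E_\varepsilon=\operatorname{span}P([\theta-\varepsilon,\theta])\subset\mathbb R^{n+1}$$
decrease as $\varepsilon\downarrow0$. Hence there is a positive $\varepsilon_0\leqslant\min\{\delta,\theta-\alpha\}$ such that $E_\varepsilon=E_{\varepsilon_0}$ for $0<\varepsilon\leqslant\varepsilon_0$.

Let $s\in[\theta,b)$ and $\varepsilon=\min\{\varepsilon_0,b-s\}$. By (Q1) and (3.1), $Q(t,s)=0$ for $t\in[\theta-\varepsilon,\theta]$. Since $E_\varepsilon=E_{\varepsilon_0}$, (Q3) extends this to all $t\in[\theta-\varepsilon_0,\theta]$. The case $s=b$ follows by continuity, and the case $\theta-\varepsilon_0\leqslant t\leqslant s\leqslant\theta$ is covered by (Q2). Thus (3.1) holds with $\theta-\varepsilon_0$ in place of $\theta$, a contradiction.

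Therefore $\theta=\alpha$ for every $b$, and $Q$ vanishes identically. Its integrand is continuous and non-negative, so $\lambda(t)\cdot y(s)=0$ for $t\leqslant s$. Reversing time replaces $(A,B,a)$ by $(-A,-B,-a)$ and preserves the hypotheses. This gives the case $t\geqslant s$. □

The next lemma deals with equality constraints of arbitrary index.

LEMMA 3.2 Let $h$ be an affine map that vanishes along some process on $[0,T]$. There is a constant $c$ for which the following statements hold.

(i) For every smooth process $w$ on a compact interval $J\subset[0,T]$ there is a smooth process $w'$ on $J$ with $h(w')=0$ and $\|w'-w\|_\infty\leqslant c\|h(w)\|_{C^n(J)}$.

(ii) Let $w$ be a process on $[0,T]$ with $h(w)=0$, and let $\sigma$ be a finite non-negative measure. There are uniformly bounded smooth processes $w_j$ with $h(w_j)=0$ such that $x_j\to x$ uniformly and $u_j\to u$ almost everywhere for $dt+\sigma$.

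(iii) Let $0<\delta<T/4$ and $\tau(t)=\delta+(1-2\delta/T)t$. For every smooth process $w$ on $[\delta,T-\delta]$ with $h(w)=0$ there is a smooth process $w'$ on $[0,T]$ with $h(w')=0$ and $\|w'-w\circ\tau\|_\infty\leqslant c\delta(1+\|w\|_\infty)$.

*Proof.* Put $X_0=\mathbb R^n$ and
$$W_j=\{(x,u):x\in X_j,\ h(x,u)=0,\ Ax+Bu+a\in X_j-X_j\},$$
and let $X_{j+1}\subset X_j$ be the projection of $W_j$ onto $\mathbb R^n$. By induction, a process with $h(w)=0$ takes its values in every $W_j$. These affine spaces are therefore non-empty, and $X_{r+1}=X_r$ for some $r\leqslant n$. We can then write
$$W_r=\{(x,L(x)+v):x\in X_r,\ v\in U\}$$
with an affine map $L$ and a linear subspace $U$. On $W_r$ the velocity is parallel to $X_r$. Hence the processes with $h(w)=0$ are exactly those that start in $X_r$ and satisfy
$$u=L(x)+v,\qquad v(t)\in U.\tag{3.2}$$

For (ii), keep $x(0)$ and use Lusin's theorem to approximate $v$ by smooth $U$-valued functions, boundedly and almost everywhere for $dt+\sigma$.

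For (iii), use the initial point $x(\delta)$ and the input $v\circ\tau$. The function $x\circ\tau$ solves the same equation with its right-hand side multiplied by $1-2\delta/T$. Gronwall's inequality gives the estimate.

For (i), we claim that every affine function vanishing on $W_j$ equals, along smooth processes, a fixed linear combination of the components of $h(w)$ and their first $j$ derivatives. Such a function is a linear combination of the equations defining $W_j$. These are the components of $h$, affine functions $\phi(x)$ vanishing on $X_j$, and the functions $\nabla\phi\cdot(Ax+Bu+a)=\frac d{dt}\phi(x)$. For $j=0$ one has $\phi=0$, and for $j\geqslant1$ each $\phi$ vanishes on $W_{j-1}$. The claim follows by induction.

Consequently the orthogonal projection $(\tilde x,\tilde u)$ of $w$ onto $W_r$ is within $c\|h(w)\|_{C^n}$ of $w$. Define $w'$ by (3.2), with $v=\tilde u-L(\tilde x)$ and the initial value of $\tilde x$. Gronwall's inequality gives (i). □

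From now on $\ell$ denotes a functional of the form
$$\ell(w)=\xi_0\cdot x(0)+\xi_1\cdot x(T)+\int_0^T(\varphi\cdot x+\psi\cdot u)\,dt,\qquad\varphi,\psi\in L^1.\tag{3.3}$$

LEMMA 3.3 Let $h$ and $G$ be affine maps, and let $\Gamma$ be a closed convex cone with non-empty interior in the Euclidean target space of $G$. Let $\bar w$ minimize $\ell$ among the processes on $[0,T]$ with $h(w)=0$ and $G(w)\in\Gamma$. Put $\eta=1$ if some smooth process has $h(w)=0$ and $G(w)\in\operatorname{int}\Gamma$ on all of $[0,T]$, and $\eta=0$ otherwise.

Then there are a vector measure $\mu=\gamma\sigma$, where $\sigma=|\mu|$, and a distribution $\nu$ of order at most $n$, both supported in $[0,T]$, such that

(i) $(\eta,\mu)\neq0$;

(ii) for $\sigma$-almost every $t$, $\gamma(t)$ lies in the dual cone $\Gamma^*$ and $\gamma(t)\cdot G(\bar w(t))=0$;

(iii) $\eta(\ell(w)-\ell(\bar w))=\langle\nu,h(w)\rangle+\langle\mu,G(w)\rangle$ for every smooth process $w$.

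If $\eta=0$, then $\rho_\varepsilon*(\nu,\mu)$ is a smooth annihilator of $(h,G)$ supported in $[-\varepsilon,T+\varepsilon]$.

*Proof.* Let $\mathcal W$ be the affine space of smooth processes with $h(w)=0$. It is non-empty by Lemma 3.2(ii). There is a measure $\mu$, non-negative on the cone $C([0,T];\Gamma)$ and satisfying (i), such that
$$\Lambda(w):=\eta(\ell(w)-\ell(\bar w))-\langle\mu,G(w)\rangle\geqslant0\quad\forall w\in\mathcal W.$$
For $\eta=1$ this is Theorem 2.1. For $\eta=0$, separate $G(\mathcal W)$ from the interior of that cone. Testing with a countable dense subset of $\Gamma$ shows that $\gamma(t)\in\Gamma^*$ for $\sigma$-almost every $t$.

An affine function that is bounded below on an affine space is constant. Approximating $\bar w$ as in Lemma 3.2(ii), we find that the constant value of $\Lambda$ on $\mathcal W$ is $-\int\gamma\cdot G(\bar w)\,d\sigma\leqslant0$. Hence it is zero, and (ii) follows.

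Lemma 3.2(i) now gives $|\Lambda(w)|\leqslant c\|h(w)\|_{C^n}$ for all smooth processes. For a fixed $w_0\in\mathcal W$, both $\Lambda(w)$ and $h(w)$ are linear in $w-w_0$. The Hahn–Banach theorem provides $\nu\in C^n([0,T])^*$ with $\Lambda(w)=\langle\nu,h(w)\rangle$, which is (iii). The last assertion is (iii) applied to $\rho_\varepsilon*w$. □

LEMMA 3.4 Let $\vartheta=(\vartheta_x,\vartheta_u)$ be an $\mathbb R^{n+k}$-valued distribution supported in $[0,T]$. Then $\langle\vartheta,w\rangle$ is constant on the smooth processes if and only if there is a distribution $p$ supported in $[0,T]$ with
$$-\dot p=A^\top p+\vartheta_x,\qquad0=B^\top p+\vartheta_u.$$

*Proof.* Constancy means that $\vartheta$ vanishes on the smooth solutions of $\dot x=Ax+Bu$. Taking $u=0$ shows that $e^{A^\top t}\vartheta_x$ has integral zero. It is therefore the derivative of a distribution supported in $[0,T]$, which we write as $-e^{A^\top t}p$. This gives the first equation. Whenever that equation holds, every smooth solution satisfies
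$$\langle\vartheta,w\rangle=\langle p,\dot x-Ax\rangle+\langle\vartheta_u,u\rangle=\langle B^\top p+\vartheta_u,u\rangle.$$
Both implications follow. □

## 4. Problems with linear mixed constraints

We first describe the admissible processes. The maximum principle is deduced in Section 4.2 and the error bound in Section 4.3.

### 4.1. *Strict complementarity*

THEOREM 4.1 Let $T>0$ and $I=I(T)$.

(a) There are a continuous certificate $\lambda$ supported in $[0,T]$ and $c>0$ such that $\lambda_i=0$ for $i\notin I$ and
$$\lambda_i(t)\geqslant c\,\big(t(T-t)\big)^{n+2}\quad\forall t\in[0,T],\ i\in I.\tag{4.1}$$
In particular, $g_I(w)=0$ along every admissible process on $[0,T]$.

(b) If $T$ is not critical and an admissible process on $[0,T]$ exists, then there is a smooth admissible process $w^\circ$ with
$$g_i(w^\circ(t))>0\quad\forall t\in[0,T],\ i\notin I.$$

*Proof.* For (a) we may assume that $I\neq\emptyset$. For each $i\in I$ take a certificate with $\lambda_i\neq0$ that is supported in an interval of length less than $T$. Translate these certificates into $(0,T)$, mollify them and add them. The result is a smooth certificate $\lambda^0$, supported in $(0,T)$, whose non-zero components are exactly those in $I$. In Steps 1 and 2 we discard the other components and work with annihilators of $g_I$.

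*Step 1: positivity near the endpoints.* Define a matrix pencil by
$$M(s)(p,\pi,\lambda)=\big(sp+A^\top p+C^\top\lambda,\ \ s\pi+a\cdot p+d\cdot\lambda,\ \ B^\top p+D^\top\lambda\big).$$
By (2.2) and (2.3), annihilators are the $\lambda$-parts of the compactly supported solutions of $M(d/dt)(p,\pi,\lambda)=0$. The Laplace transform of $\lambda^0$ has positive components at every real $s$. Hence the polyhedron
$$\{(p,\pi,\lambda):M(s)(p,\pi,\lambda)=0,\ \lambda_i\geqslant1\ \forall i\in I\}$$
is non-empty for every real $s$.

A minimal face of this polyhedron is the solution set of the equations $M(s)(p,\pi,\lambda)=0$ together with some of the equations $\lambda_i=1$. By Cramer's rule it contains a point $Z(s)/\Delta(s)$, where the pair of polynomials $(Z,\Delta)$ belongs to a finite list independent of $s$. Their degrees are at most $n+1$, since $s$ occurs in only $n+1$ rows.

One pair serves for a sequence $s\to+\infty$. After a change of sign if necessary, we obtain a polynomial vector $Z^+$ with $MZ^+\equiv0$ whose $\lambda$-components are positive for all large $s$. In the same way we obtain $Z^-$ for $s\to-\infty$.

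Let $\chi$ be smooth, equal to one near $0$ and to zero on $[T/2,\infty)$. Put $\phi(t)=\max\{t,0\}^{n+2}\chi(t)$. The $\lambda$-part $\kappa$ of
$$Z^+(d/dt)[\phi(t)]+Z^-(d/dt)[\phi(T-t)]$$
is a continuous annihilator supported in $[0,T]$. As $t\downarrow0$ the highest derivative dominates, so each $\kappa_i$ is asymptotic to a positive multiple of $t^j$ for some $j\leqslant n+2$. As $t\uparrow T$ the same holds with $T-t$ in place of $t$. Thus $\kappa$ satisfies (4.1) on $[0,r]\cup[T-r,T]$ for some $r>0$. We take $r$ so small that $J=(r,T-r)$ contains $\operatorname{supp}\lambda^0$.

*Step 2: positivity in the interior.* It suffices to find a smooth annihilator $\omega$, supported in $J$, such that all components of $\kappa+\omega$ are positive on $\bar J$. Suppose there is none. Separation in the space of continuous functions on $\bar J$ gives a non-zero vector measure $y\geqslant0$ on $\bar J$ with
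$$\langle y,\kappa\rangle\leqslant0,\qquad\langle y,\omega\rangle=0\ \text{ for all such }\omega.$$
For small $\varepsilon$, the functions $\lambda^0$ and $\rho_\varepsilon*y$ satisfy the hypotheses of Lemma 3.1 on $(r+\varepsilon,T-r-\varepsilon)$. No component of $\lambda^0$ vanishes identically, so $\rho_\varepsilon*y=0$ on that interval. Letting $\varepsilon\downarrow0$, we see that $y$ is carried by $\{r,T-r\}$. All components of $\kappa$ are positive at these two points, so $\langle y,\kappa\rangle>0$. This contradiction proves (a).

*Step 3: proof of (b).* Since $T$ is not critical, there is $\varepsilon>0$ with $T+4\varepsilon<T_j$ for all $j\notin I$. In particular $I(T+4\varepsilon)=I$.

Suppose that (b) fails. Apply Lemma 3.3 to an admissible process, with $\ell=0$, $h=g_I$, $G$ formed by the remaining components of $g$, and $\Gamma$ the non-negative orthant. Then $\eta=0$, and we obtain a smooth annihilator $\omega$ of $g$ supported in $[-\varepsilon,T+\varepsilon]$. Its components outside $I$ are non-negative, and $\omega_j\neq0$ for some $j\notin I$.

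Let $\lambda$ be the certificate given by (a) for the horizon $T+4\varepsilon$, translated to $[-2\varepsilon,T+2\varepsilon]$. Its components in $I$ are bounded away from zero on $\operatorname{supp}\omega$. So $\omega+N\lambda$ is a certificate for large $N$, and its $j$th component is not zero. This gives $T_j\leqslant T+4\varepsilon$, a contradiction. □

### 4.2. *The weak maximum principle*

DEFINITION 4.1 A *constraint multiplier* at an admissible process $\bar w$ on $[0,T]$ is an $\mathbb R^m$-valued distribution $\lambda$ of order at most $n$, supported in $[0,T]$, such that for every $i\notin I(T)$
$$\lambda_i\text{ is a non-negative measure}\quad\text{and}\quad\int g_i(\bar w)\,d\lambda_i=0.$$

We begin with Farkas' lemma.

THEOREM 4.2 Assume that $T$ is not critical. An admissible process $\bar w$ minimizes the functional (3.3) among the admissible processes on $[0,T]$ if and only if there are a constraint multiplier $\lambda$ at $\bar w$ and a distribution $p$ supported in $[0,T]$ such that
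$$-\dot p=A^\top p+C^\top\lambda-\varphi-\xi_0\delta_0-\xi_1\delta_T,\qquad0=B^\top p+D^\top\lambda-\psi.\tag{4.2}$$

*Proof.* Write $I=I(T)$. By Lemma 3.4, (4.2) has a solution supported in $[0,T]$ exactly when $\ell(w)-\langle\lambda,g(w)\rangle$ is constant on the smooth processes.

Let $\bar w$ be a minimizer. Apply Lemma 3.3 with $h$, $G$ and $\Gamma$ as in Step 3 above. By Theorem 4.1, the processes considered in that lemma are the admissible ones, and $\eta=1$. Then $\lambda=(\nu,\mu)$ has the required properties.

Conversely, let (4.2) hold. Then $\ell(w)-\sum_{i\notin I}\int g_i(w)\,d\lambda_i$ is constant on the smooth processes with $g_I(w)=0$. By Theorem 4.1(a) and Lemma 3.2(ii), it has the same value on every admissible process. Hence
$$\ell(w)-\ell(\bar w)=\sum_{i\notin I}\int g_i(w)\,d\lambda_i\geqslant0.\qquad\square$$

Below, $\bar f_x$, $\bar f_z$ and $\bar f_u$ are the Jacobians of $f$ along the reference triple.

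THEOREM 4.3 Let $(\bar x,\bar z,\bar u)$ be a weak local minimizer of (P). Assume that (H1)–(H3) hold and that $T$ is not critical. Then there exist $\eta\in\{0,1\}$, a vector $\xi=(\xi_0,\xi_1,\zeta_0,\zeta_1)$, a constraint multiplier $\lambda$ at $(\bar x,\bar u)$, a distribution $p$ supported in $[0,T]$ and $q\in W^{1,1}([0,T];\mathbb R^{n_z})$ such that

(i) $\eta+|\xi|\neq0$;

(ii) $-\dot p=A^\top p+C^\top\lambda+\bar f_x^\top q-\xi_0\delta_0-\xi_1\delta_T$;

(iii) $-\dot q=\bar f_z^\top q$ a.e. in $[0,T]$ and $(q(0),-q(T))=(\zeta_0,\zeta_1)$;

(iv) $0=B^\top p+D^\top\lambda+\bar f_u^\top q$;

(v) $\xi\in\eta\nabla l(\bar e)+N_S(\bar e)$.

Moreover, one can take $\eta=1$ if $S=S_0\times\{z_0\}\times\mathbb R^{n_z}$, where $S_0$ is a polyhedron that meets $\operatorname{ri}\Omega_T$.

*Proof.* Let $\mathcal A$ be the set of admissible processes on $[0,T]$. It is closed and convex in $C\times L^\infty$. By (H2), Gronwall's inequality and dominated convergence, the endpoint vector $e=\Phi(w,z(0))$ is a continuously differentiable function near $(\bar w,\bar z(0))$. Theorem 2.2, with $\mathcal C=\mathcal A\times\mathbb R^{n_z}$, gives $\eta$ and $\xi$ satisfying (i), (v) and (2.4).

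Define $q$ by $-\dot q=\bar f_z^\top q$ and $q(T)=-\zeta_1$. A solution of the linearized equation $\dot{\hat z}=\bar f_x\hat x+\bar f_z\hat z+\bar f_u\hat u$ satisfies
$$\zeta_1\cdot\hat z(T)=-q(0)\cdot\hat z(0)-\int_0^Tq\cdot(\bar f_x\hat x+\bar f_u\hat u)\,dt.$$
So (2.4) says that $q(0)=\zeta_0$ and that $\bar w$ minimizes (3.3) on $\mathcal A$, with $\varphi=-\bar f_x^\top q$ and $\psi=-\bar f_u^\top q$. Theorem 4.2 gives (ii) and (iv).

For the last assertion it suffices to obtain (2.4) and (v) with $\eta=1$. The cost is now a continuously differentiable function $\Psi(w)$, and the feasible processes form a convex set. Put $\bar b=(\bar x(0),\bar x(T))$ and
$$V(b)=\inf\{\Psi'(\bar w)(w-\bar w):w\in\mathcal A,\ (x(0),x(T))=b\}.$$
This function is convex with domain $\Omega_T$. By optimality, $V\geqslant0$ on $S_0$ and $V(\bar b)=0$. It is finite at a point of $\operatorname{ri}\Omega_T$, hence proper, and the sum rule for a polyhedral summand applies (Rockafellar, 1970, Theorems 7.2 and 23.8). So there is $b^*\in N_{S_0}(\bar b)$ with $-b^*\in\partial V(\bar b)$. This means that
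$$\Psi'(\bar w)(w-\bar w)+b^*\cdot\big((x(0),x(T))-\bar b\big)\geqslant0\quad\forall w\in\mathcal A.$$
The $z(0)$-component of a normal to $S$ is arbitrary. Choosing it to cancel the derivative of the cost with respect to $z(0)$, we obtain (2.4). □

REMARK 4.1

(i) If $\lambda$ is integrable, then $p$ is absolutely continuous on $[0,T]$ with $(p(0),-p(T))=(\xi_0,\xi_1)$. Theorem 4.3 is then the classical weak maximum principle.

(ii) The condition for normality holds if the endpoints of $x$ are free. It also holds if $x(T)$ is free and $x(0)$ is prescribed in the relative interior of the set of admissible initial states.

(iii) If $S$ has the product form above and $\Psi$ is convex, the conditions with $\eta=1$ are also sufficient for optimality, by Theorem 4.2.

EXAMPLE 4.4 The problem of Andreani *et al.* (2020, Example 4.1) is to minimize $x(1)$ subject to
$$\dot x=u_1,\qquad x+u_1+2u_2=0,\qquad u_1+2u_2=0.$$
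It has no critical horizon. The conditions hold with $\eta=1$, $p=0$ and multipliers $\delta_1$ and $-\delta_1$ for the two equalities.

The order $n$ cannot be lowered. Minimize $\int\psi u\,dt$ subject to $y^{(n)}=u$, $y\geqslant0$ and $-y\geqslant0$, with free endpoints. The difference of the two multipliers must be $(-1)^n\psi^{(n)}$. This distribution has order exactly $n$ if $\psi$ is continuous and not of bounded variation. Since non-negative distributions are measures, the example also shows that signs cannot be prescribed on $I(T)$.

EXAMPLE 4.5 Consider $\ddot y+y+u=0$, $y\geqslant0$, $u\geqslant0$. For $T<\pi$ and small $\varepsilon$, the process $y=\cos(t-T/2)-\varepsilon$, $u=\varepsilon$ satisfies both constraints strictly. On the other hand, if $\phi$ is a mollification of $\mathbf 1_{[0,\pi]}\sin$, then $(\ddot\phi+\phi,\phi)$ is a certificate. Hence $T_1=T_2=\pi$. For $T>\pi$ both constraints are hidden equalities, although their gradients are linearly independent. No pointwise test can detect this, because it depends on the horizon.

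The next example shows that three of our restrictions are needed.

EXAMPLE 4.6 Let $T=2$ and consider, with free endpoints,
$$\begin{array}{ll}\text{minimize}&\dot y_1(0)\\ \text{subject to}&\ddot y_0=2,\quad\ddot y_1=0,\quad-y_0\leqslant y_1\leqslant y_0,\quad y_0\leqslant1.\end{array}$$
On shorter intervals all constraints can be satisfied strictly, so $I(2)=\emptyset$. Since $y_0(0)+y_0(2)=2+2y_0(1)$, the only admissible trajectory on $[0,2]$ is $y_0=(t-1)^2$, $y_1=0$. By Theorem 4.1(b), the horizon is critical.

Conditions (i) and (v) force $\eta=1$. The other conditions would then give a signed measure $\mu$, carried by $\{1\}$, with $\dot y_1(0)=\langle\mu,y_1\rangle$ for every affine $y_1$. This is impossible for $y_1=t-1$. So Theorem 4.3 can fail at a critical horizon.

If the constraint $y_0\leqslant1$ is removed, no horizon is critical. Prescribing $y_0(0)=1$ and $\dot y_0(0)=-2$ again excludes $\eta=1$, so the endpoint condition for normality cannot be dropped.

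Finally, let the only constraints be $|y_1|\leqslant(t-1)^2$, so that $d$ depends on time. The same argument excludes multipliers for every $T>1$, although neither constraint is identically active.

### 4.3. *An error bound*

The lower bound (4.1) also controls approximate solutions.

THEOREM 4.7 Assume that $T$ is not critical and that an admissible process on $[0,T]$ exists. For every $R>0$ there is $c>0$ with the following property. Let $0<\varepsilon\leqslant1$, and let $w=(x,u)$, with $x$ Lipschitz and $\|w\|_\infty\leqslant R$, satisfy
$$|\dot x-Ax-Bu-a|\leqslant\varepsilon,\qquad g_i(w)\geqslant-\varepsilon\ \ (i=1,\dots,m)\qquad\text{a.e. in }[0,T].$$
Then there is an admissible process $(x^*,u^*)$ with $\|x^*-x\|_\infty\leqslant c\,\varepsilon^{1/(2n+4)}$.

*Proof.* Let $I$, $\lambda$ and $w^\circ$ be as in Theorem 4.1. We may assume that $\varepsilon$ is small, since otherwise $w^\circ$ serves. Solving (2.1) with the same $x(0)$ and $u$ changes $x$ by at most $c\varepsilon$. We may therefore assume that $w$ is a process with $g_i(w)\geqslant-c\varepsilon$.

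Put $\delta=\varepsilon^{1/(2n+4)}$. Since $\int\lambda\cdot g(w)\,dt=0$,
$$\sum_{i\in I}\int_0^T\lambda_i|g_i(w)|\,dt=2\sum_{i\in I}\int_0^T\lambda_i\max\{-g_i(w),0\}\,dt\leqslant c\varepsilon.$$
By (4.1), $\|g_I(w)\|_{L^1(\delta,T-\delta)}\leqslant c\varepsilon\delta^{-n-2}$. Hence the smooth process $w_1=\rho_\delta*w$ on $[2\delta,T-2\delta]$ satisfies
$$\|g_I(w_1)\|_{C^n}\leqslant c\varepsilon\delta^{-2n-3}=c\delta,\qquad g_i(w_1)\geqslant-c\varepsilon,\qquad|x_1-x|\leqslant c\delta.$$
Apply Lemma 3.2(i), and then Lemma 3.2(iii) with $2\delta$ in place of $\delta$. This gives a process $w_2$ on $[0,T]$ with $g_I(w_2)=0$ and $\|w_2-w_1\circ\tau\|_\infty\leqslant c\delta$. Thus $g_i(w_2)\geqslant-c\delta$ for all $i$. Also $\|x_2-x\|_\infty\leqslant c\delta$, because $|\dot x|\leqslant c$ and $|\tau(t)-t|\leqslant2\delta$.

For a sufficiently large fixed $N$, the process $w^*=(1-N\delta)w_2+N\delta w^\circ$ is admissible and satisfies the estimate. □

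REMARK 4.2 The theorem applies, for instance, to the interpolants of uniformly bounded solutions of the constrained Euler scheme, with $\varepsilon$ proportional to the step. No exponent larger than $1/n$ is valid in general: take $y^{(n)}=u$, the constraint $y=0$ and the approximate solution $y=\varepsilon\sin(\varepsilon^{-1/n}t)$.

At a critical horizon the exponent may have to be exponentially small in $n$. Add to Example 4.6 the relations $\ddot y_{j+1}=0$ and $|y_{j+1}|\leqslant y_0+\dot y_j$ for $1\leqslant j<r$, so that $n=2r+2$. Admissibility forces $y_1=\dots=y_r=0$. However, the functions $y_j=\varepsilon^{2^{-j}}(t-1)$ violate the constraints by at most $\varepsilon$.

## 5. Problems with convex mixed constraints

Lemma 3.1 does not use polyhedrality. In this section the constraint $g(w)\geqslant0$ is replaced by $w(t)\in K$, where $K\subset\mathbb R^{n+k}$ is any closed convex set. Admissibility, $\Omega_T$ and (P) are understood accordingly.

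Let $F(T)$ be the smallest face of $K$ that contains the values of all admissible processes on $[0,T]$. It is closed, and possibly empty. By restriction and translation, $F(T')\subset F(T)$ for $T'>T$.

DEFINITION 5.1 A horizon $T$ is *critical for $K$* if $F(T')\neq F(T)$ for all $T'>T$.

A proper face has smaller dimension, so at most $n+k+1$ horizons are critical for $K$.

THEOREM 5.1 Assume that $T$ is not critical for $K$ and that $F=F(T)$ is non-empty.

(a) There is a smooth process with $w(t)\in\operatorname{ri}F$ for all $t\in[0,T]$.

(b) At a weak local minimizer of (P) satisfying (H1)–(H3), the conclusions of Theorem 4.3, including the statement on normality, hold with $(C^\top\lambda,D^\top\lambda)$ replaced by $\tilde\nu-\tilde\gamma\sigma$. Here $\sigma$ is a finite non-negative measure on $[0,T]$, and $\tilde\gamma$ is a bounded Borel function with $\tilde\gamma(t)\in N_F(\bar w(t))$ for $\sigma$-almost every $t$. The distribution $\tilde\nu$ is supported in $[0,T]$, has order at most $n$ and takes values in $(F-F)^\perp$.

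*Proof.* Choose affine coordinates $(h,G_0)$ on $\mathbb R^{n+k}$ in which the affine hull of $F$ is $\{h=0\}$. Put $G=(G_0,1)$ and let $\Gamma$ be the closed cone generated by $G(F)$. It has non-empty interior. A point $w$ with $h(w)=0$ lies in $F$ exactly when $G(w)\in\Gamma$, and in $\operatorname{ri}F$ exactly when $G(w)\in\operatorname{int}\Gamma$.

Suppose that (a) fails. Lemma 3.3, with $\ell=0$, gives the annihilator $\rho_\varepsilon*(\nu,\mu)$ of $(h,G)$, whose second block takes values in $\Gamma^*$. Take $\varepsilon$ so small that $F(T+4\varepsilon)=F$ and that this block has a non-zero value $\gamma_0$.

Let $w$ be any admissible process on $[-2\varepsilon,T+2\varepsilon]$, and let $0<\delta<\varepsilon$. The process $\rho_\delta*w$ takes values in $F$ on an open interval containing $[-\varepsilon,T+\varepsilon]$. Lemma 3.1 therefore applies to $y=(h,G)(\rho_\delta*w)$ and gives $\gamma_0\cdot G(\rho_\delta*w)=0$. Letting $\delta\downarrow0$, we see that $w$ takes its values in $F\cap\{\gamma_0\cdot G=0\}$. This set is a face of $F$, hence of $K$. It differs from $F$ because $\gamma_0$ is positive on $\operatorname{int}\Gamma$. This contradicts $F(T+4\varepsilon)=F$ and proves (a).

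For (b), repeat the proof of Theorem 4.3, which uses the form of the constraints only through Theorem 4.2. At that point apply Lemma 3.3, where $\eta=1$ by (a), and then Lemma 3.4. This gives the adjoint equations with $\tilde\nu=\nabla h^\top\nu$ and $\tilde\gamma=-\nabla G^\top\gamma$. For $\sigma$-almost every $t$, the affine function $\gamma(t)\cdot G$ is non-negative on $F$ and vanishes at $\bar w(t)$. Hence $\tilde\gamma(t)\in N_F(\bar w(t))$. □

## 6. Concluding remarks

For linear time-invariant dynamics and constraints, the pathwise constraints need no regularity hypothesis at all but finitely many horizons, provided that hidden equalities are given distribution multipliers. The only condition left for normality concerns the finite-dimensional set of endpoints. The reason is that the set of constraints forced to be active does not vary with time. This resembles a constant rank hypothesis, but here it follows from time invariance.

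Several questions are not answered. We have no exact optimality condition at critical horizons, nor for endpoint sets that miss $\operatorname{ri}\Omega_T$. We give no algorithm for computing the critical lengths. The best general exponent in Theorem 4.7 is only located between $1/(2n+4)$ and $1/n$. The Weierstrass condition for strong minimizers has not been considered.
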